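\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\wt}{wt}
\newcommand{\LFE}{$m$-\textsc{Lyap-Fun-Exists}}
\newcommand{\LOD}{$m$-\textsc{Lyap-On-Domains}}

\title{Fixed-complexity polyhedral Lyapunov functions:\\
$\exists\mathbb{R}$-completeness for a single linear system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of deciding whether a system has a polyhedral
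Lyapunov function with a prescribed number $m$ of linear pieces. Berger and
Sankaranarayanan gave an NP-hardness result for hybrid linear systems, using
many modes and state-dependent switching. We prove that the problem is complete
for the existential theory of the reals ($\ER$), and that switching is not
needed. Hardness holds for one stable linear system $\dot x=Ax$ in $\R^d$ with
$m=d+1$, the fewest pieces that a positive-definite polyhedral function can
have. The two-piece problem treated by their reduction, in which positivity is
required only on the domains of the modes, is also $\ER$-complete. Finally, we
construct linear systems that have $(d+1)$-piece Lyapunov functions, all of which
need $2^{d^{\Omega(1)}}$ bits and tolerate only doubly exponentially small
perturbations.
\end{abstract}

\section{Introduction}

A standard way to certify that a dynamical system is stable is to exhibit a
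Lyapunov function. Polyhedral functions, that is, maxima of finitely many linear
functions, are attractive candidates. They can be checked by Linear Programming,
and every asymptotically stable linear or switched linear system has one
\cite{molchanov,blanchini}. The cost of using such a function grows with its
number of pieces, so it is natural to prescribe this number in advance.

Berger and Sankaranarayanan \cite{bs22} studied the resulting decision problem
for hybrid linear systems. They gave an NP-hardness reduction in which every
variable and every clause of a Boolean formula has its own modes. They also gave
an algorithm that either finds an $m$-piece Lyapunov function or rules out those
that survive perturbations of size $\epsilon$. This leaves three questions. What
is the exact complexity of the problem? Is the difficulty caused by switching?
How small must $\epsilon$ be for a negative answer to be conclusive?

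In this paper, we first show that the problem is $\ER$-complete. It is thus as
hard as solving arbitrary systems of real polynomial equations and inequalities,
and it is not in NP unless $\mathrm{NP}=\ER$. Our hard instances have a single
mode, defined on all of $\R^d$ by a Hurwitz matrix. Such a system has a quadratic
Lyapunov function, and a polyhedral one with enough pieces, so the difficulty
comes from the bound on the number of pieces alone.

Next, we strengthen the two-piece result of \cite{bs22} from NP-hardness to
$\ER$-completeness. We also show that, even for linear systems, $\epsilon$ may
have to be as small as $2^{-2^{d^{\Omega(1)}}}$.

\par\noindent\emph{Comparison with the literature.}
For linear systems, the link between polyhedral Lyapunov functions and matrices
with sign constraints is classical \cite{molchanov,blanchini}, and such functions
have been related to the location of the spectrum \cite{bobyleva}. For switched
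systems, the number of pieces cannot be bounded in terms of the dimension
\cite{ahmadi}. A local search method with a fixed number of pieces is given in
\cite{kousoulidis}, and a counterexample-guided method with no such bound in
\cite{bs23}. To our knowledge, \cite{bs22} is the strongest earlier hardness
result for our problem, and even NP-hardness was not known for a single linear
system.

Our proof goes through an inverse eigenvalue problem. Borobia and Canogar
\cite{borobia} proved that the real nonnegative inverse eigenvalue problem is
NP-hard, and Torre-Mayo et al.\ \cite{torremayo} studied characteristic
polynomials of nonnegative matrices through the cycles of a weighted digraph.
The closest work in technique is Liu's proof that minimal positive realization in
discrete time is $\ER$-complete \cite{liu}. The following parts of our
construction already appear there: a matrix of order less than three times the
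relevant cycle lengths; quadratic inequalities stored in the coefficients that
count pairs of disjoint cycles; exponents with controlled pairwise sums; two
reference unknowns of opposite signs; and a realization by cycles at the two ends
of a path.

In \cite{liu}, zeros in the input force zeros in a nonnegative matrix, which must
then be Hessenberg and have no short cycles. This mechanism is not available
here. The Lyapunov conditions are strict, so \emph{every} off-diagonal entry of
our unknown matrix is positive. Time is continuous, so its diagonal has no sign
constraint. The unwanted entries create errors, while the encoded inequalities
may have doubly exponentially small margins. Our main new ingredient is a
polynomial that forces every realizing matrix to pay for these errors with a
larger margin in each encoded inequality. We also need a rounding argument for
graphs without short odd cycles, which replaces the Hessenberg form.

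\par\noindent\emph{Organization.}
Section~\ref{sec-prelim} defines the problem and states the main theorem.
Section~\ref{sec-reduction} presents the reduction and its consequences for
algorithms. The longer proofs are in the Appendix.

\par\noindent\emph{Notation.}
We write $[n]=\{1,\ldots,n\}$, $\one$ for the all-ones vector, $e_i$ for the
standard basis vectors, $\chi_A(z)=\det(zI-A)$, and $[t^k]f$ for the coefficient
of $t^k$ in a formal power series $f$. A matrix is \emph{Hurwitz} if its
eigenvalues have negative real parts, \emph{Metzler} if its off-diagonal entries
are nonnegative, and \emph{nonderogatory} if its eigenspaces are one-dimensional.
Two nonderogatory matrices with the same characteristic polynomial are similar.

\section{Preliminaries and Problem Description}\label{sec-prelim}

\subsection{Hybrid linear systems}

We use the model of \cite{bs22}. A \emph{hybrid linear system} has finitely many
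modes $q\in Q$, each with a closed polyhedral cone $\calH_q\subseteq\R^d$ (its
domain) and a matrix $A_q\in\R^{d\times d}$. The dynamics is
$\dot x\in\{A_qx: q\in Q,\ x\in\calH_q\}$. As an input, the system is given by
rational matrices and rational inequalities for the domains. A \emph{linear
system} has one mode, with domain $\R^d$. We identify it with its matrix $A$.

\subsection{Polyhedral Lyapunov functions}

We call $V(x)=\max_{i\in[m]}c_i^\top x$ an \emph{$m$-piece Lyapunov function} if
\begin{itemize}
\item[(C1)] $V(x)>0$ for every $x\neq0$;
\item[(C2)] $c_i^\top A_qx<0$ whenever $x\in\calH_q\setminus\{0\}$ and
$c_i^\top x=V(x)$.
\end{itemize}
Given a system and an integer $m$, which we take in unary, \LFE{} asks whether
such a function exists \cite{bs22}.

\begin{remark}\label{rem-two}
Condition (C1) forces $m\geq d+1$. Indeed, if $m\leq d$, some $x\neq0$ is
orthogonal to $c_1,\ldots,c_{m-1}$, and its sign can be chosen so that
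$c_m^\top x\leq0$. The reduction for $m=2$ in \cite[Theorem~2]{bs22} works in
large dimension and checks positivity only on the domains. It therefore proves
NP-hardness of the variant in which (C1) is required only for nonzero
$x\in\bigcup_q\calH_q$. We call this variant \LOD. The two problems coincide for
linear systems.
\end{remark}

The class $\ER$ consists of the problems that reduce in polynomial time to
deciding an existential sentence over the reals. It lies between NP and PSPACE;
see \cite{matousek}.

\begin{theorem}\label{thm-main}
The problems \LFE{} and \LOD{} are $\ER$-complete. Moreover:
\begin{itemize}
\item[(a)] both are $\ER$-hard even for $m=d+1$ and a single linear system
$\dot x=Ax$, where $A$ is a Hurwitz companion matrix with integer entries;
\item[(b)] \LOD{} is $\ER$-hard even for $m=2$.
\end{itemize}
\end{theorem}

\begin{proof}
By homogeneity, a point violating (C1) or (C2) can be scaled to have a coordinate
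equal to $\pm1$. In both problems, $(c_i)_{i=1}^m$ is therefore a solution iff
polynomially many linear systems $Bx\leq b$, with data affine in the $c_i$, are
all infeasible. By Farkas' lemma, $Bx\leq b$ is infeasible iff some
$\lambda\geq0$ satisfies $\lambda^\top B=0$ and $\lambda^\top b<0$. This gives
membership in $\ER$. Part (a) is proved in Section~\ref{sec-reduction}, and part
(b) in Appendix~\ref{app-two}.
\end{proof}

We will use the following form of the classical matrix criterion
\cite{molchanov,blanchini}.

\begin{lemma}\label{lem-matrix}
Let $A\in\R^{d\times d}$ and $n=d+1$.
\begin{itemize}
\item[(a)] If the rows of $C\in\R^{n\times d}$ define a Lyapunov function for
$A$, then $T=[\,C\ \ \one\,]$ is invertible, and all off-diagonal entries of
$G=T\diag(A,0)T^{-1}$ are positive.
\item[(b)] Let $A$ be nonderogatory, and let $\delta>0$ be such that
$A+\delta I$ is Hurwitz. If $z\chi_{A+\delta I}(z)$ is the characteristic
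polynomial of an irreducible nonderogatory Metzler matrix, then $A$ has an
$n$-piece Lyapunov function.
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix~\ref{app-matrix}.
\end{proof}

\begin{example}[Illustrative example]
Let $A\in\R^{2\times2}$ have eigenvalues $-\sigma\pm\mathrm i$, with $\sigma>0$.
If it has a $3$-piece Lyapunov function, then the matrix $G$ in (a) satisfies
\[
2\sigma^2-2=\tr G^2>\textstyle\sum_iG_{ii}^2\geq\frac13(\tr G)^2=\frac43\sigma^2,
\]
so $\sigma>\sqrt3$. Conversely, if $\sigma'=\sigma-\delta>\sqrt3$ for some
$\delta>0$, then (b) applies to the circulant matrix with first row
$\frac13(-2\sigma',\sigma'+\sqrt3,\sigma'-\sqrt3)$. The first two traces will
control the diagonal in our reduction as well.
\end{example}

\section{Reduction to a Single Linear System}\label{sec-reduction}

An \emph{orientation system} $\Phi$ on $N$ points is a set of ordered triples of
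distinct elements of $[N]$. It is \emph{feasible} if there are points
$(X_i,X_i')\in\R^2$ for which each triple $(i,j,k)\in\Phi$ is counterclockwise:
\begin{equation}\label{eq-orient}
X_jX_i'+X_kX_j'+X_iX_k'<X_iX_j'+X_jX_k'+X_kX_i'.
\end{equation}
Translations and positive scalings preserve solutions. Deciding feasibility is
$\ER$-hard, since it includes the realizability of simple order types
\cite{mnev,shor,matousek}.

The reduction first encodes $\Phi$ by lower bounds on edge densities in a graph.
It then stores these bounds in the characteristic polynomial of a Hurwitz matrix.
We describe the two phases in turn, and then prove correctness.

\subsection{Encoding Phase}

\begin{lemma}\label{lem-encode}
From $\Phi$ one can compute in polynomial time an even integer $L$ with
$2\leq L\leq N^{O(1)}$, an integer $s\in[4,37L]$, sets of even integers
\[
J\subseteq[16L,17L],\qquad K\subseteq[32L+2,34L],
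\]
and numbers $\rho_k\in[0,3]\cap\frac1s\mathbb Z$ for $k\in K$, with the following
properties. We have $16L\in J$, and $k/2\notin J$ for $k\in K$. Moreover, with
$E_k=\{\{i,j\}\subseteq J: i+j=k\}$:
\begin{itemize}
\item[(a)] If $\Phi$ is feasible, then some $x\in(-1,1)^J$ satisfies
\begin{equation}\label{eq-pair}
\sum_{\{i,j\}\in E_k}\frac{1-x_ix_j}2>\rho_k\qquad\text{for all }k\in K.
\end{equation}
\item[(b)] Let $\Gamma$ be a finite graph with no closed walk of odd length at
most $7$. Let $(\mu_j)_{j\in J}$ be probability distributions on its vertices,
and let $p_{ij}$ be the probability that independent samples from $\mu_i$ and
$\mu_j$ are adjacent. If
\begin{equation}\label{eq-density}
\sum_{\{i,j\}\in E_k}p_{ij}>\rho_k\qquad\text{for all }k\in K,
\end{equation}
then $\Phi$ is feasible.
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix~\ref{app-encode}.
\end{proof}

\subsection{Construction Phase}

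With the data of Lemma~\ref{lem-encode}, let $K-1=\{k-1:k\in K\}$ and
\[
g=16L,\qquad n=37L,\qquad F=\{18L+1,\ldots,n-2\}\setminus\bigl(K\cup(K-1)\bigr).
\]
For an integer $w$ chosen below, define
\begin{equation}\label{eq-P}
P_0(t)=1-s\sum_{j\in J}t^j+s^2\sum_{k\in K}\rho_kt^k-\sum_{k\in F}t^k-wt^{n-1},
\qquad P(t)=(1-t)P_0(t).
\end{equation}
Write $z^{n-1}P_0(1/z)=q(z)-w$. The monic polynomial $q$ does not depend on $w$,
and its coefficients are integers of absolute value at most $3n^2$. Set
\[
R=2^{n^c},\qquad w=q(R),\qquad p(z)=z^nP(1/z)=(z-1)\bigl(q(z)-w\bigr),
\]
where the positive integer $c$ is an absolute constant, fixed in
Appendix~\ref{app-sound}. Since $p(R)=0$, the quotient $p(z+R)/z$ is a monic
integer polynomial of degree $d=n-1$. Let $A_\Phi$ be its companion matrix. It is
nonderogatory and computable in polynomial time.

\begin{lemma}\label{lem-hurwitz}
The matrix $A_\Phi$ is Hurwitz, and $w\geq R/2$.
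\end{lemma}

\begin{proof}
By Cauchy's bound, each root $\alpha+\mathrm i\beta$ of $q$ has modulus at most
$1+3n^2\leq R/2$. Hence $q(R)\geq R/2$ and $q'(R)>0$. Let
$\operatorname{Re}z\geq R$ and write $z-\alpha=\xi+\mathrm i\zeta$, so that
$\xi\geq R-\alpha\geq R/2\geq|\beta|$. The quantity
\[
|(z-\alpha)^2+\beta^2|^2=(\xi^2+\beta^2)^2+2\zeta^2(\xi^2-\beta^2)+\zeta^4
\]
has its unique minimum over this half-plane at $z=R$. Its product over all roots
is $|q(z)|^4$, so $|q(z)|>w$ for $z\neq R$. Thus $R$ is a simple root of $p$, and
all other roots have real part less than $R$.
\end{proof}

\subsection{Correctness and Overall Reduction}

We first explain the form of \eqref{eq-P}. Let $M$ be Metzler with
$\det(I-tM)=P(t)$, and let $M_{vv}=1-\eta$ be its largest diagonal entry. The
factor $1-t$ makes $\eta$ control the other diagonal entries and all short cycles
in the digraph of $M$. The zero coefficients in degrees $K-1$ keep the resulting
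errors in degrees $K$ of order $\eta$. The large coefficient $w$ forces the long
cycles through $v$ to have total weight at least of order $w\eta$. Combined with
the loop at $v$, these cycles appear in every degree $k\in K$, where they make
the required inequality harder to satisfy. They outweigh the errors, whatever the
value of $\eta$.

\begin{proposition}[Soundness]\label{pro-sound}
If $p$ is the characteristic polynomial of a matrix with positive off-diagonal
entries, then $\Phi$ is feasible.
\end{proposition}

\begin{proof}
See Appendix~\ref{app-sound}.
\end{proof}

\begin{proposition}[Completeness]\label{pro-complete}
If $\Phi$ is feasible, then every real monic polynomial of degree $n$ close
enough to $p$ is the characteristic polynomial of an irreducible nonderogatory
Metzler matrix.
\end{proposition}

\begin{proof}
See Appendix~\ref{app-complete}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}(a)]
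Let $A=A_\Phi$. If $A$ has an $n$-piece Lyapunov function, take $G$ from
Lemma~\ref{lem-matrix}(a). Then $G+RI$ has positive off-diagonal entries and
characteristic polynomial $p$, so $\Phi$ is feasible by
Proposition~\ref{pro-sound}.

Conversely, let $\Phi$ be feasible. For small $\delta>0$, the matrix $A+\delta I$
is Hurwitz and $(z-R)\chi_A(z-R-\delta)$ is close to $p$. Let $M$ be the matrix
given by Proposition~\ref{pro-complete} for this polynomial. Then $M-RI$ has
characteristic polynomial $z\chi_{A+\delta I}(z)$, and Lemma~\ref{lem-matrix}(b)
gives an $n$-piece Lyapunov function for $A$.
\end{proof}

\subsection{Complexity analysis}

As in \cite{bs22}, a Lyapunov function with coefficients in $[-1,1]$ is
\emph{$\epsilon$-robust} if (C1) and (C2) survive every perturbation of the
coefficients of Euclidean norm at most $\epsilon$. A negative answer from the
terminating algorithm of \cite{bs22} excludes only such functions, and the bound
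given there for its running time is $O(m^{m^2d^2\log(1/\epsilon)})$.

\begin{theorem}\label{thm-precision}
There is $\theta>0$ such that, for infinitely many $d$, some Hurwitz matrix
$A\in\mathbb Z^{d\times d}$ of bit size $d^{O(1)}$ has a $(d+1)$-piece Lyapunov
function, and yet:
\begin{itemize}
\item[(a)] each such function with integer coefficients has a coefficient of at
least $2^{d^\theta}$ bits;
\item[(b)] no such function is $\epsilon$-robust with
$\epsilon\geq2^{-2^{d^\theta}}$.
\end{itemize}
\end{theorem}

\begin{proof}
Goodman, Pollack and Sturmfels \cite{gps} constructed feasible orientation
systems $\Phi$ on arbitrarily many points $N$, each integer solution of which has
a coordinate of $2^{\Omega(N)}$ bits. Take $A=A_\Phi$, so that $d\leq N^{O(1)}$.
Consider a Lyapunov function with $n=d+1$ pieces and integer coefficients of
absolute value at most $B$, where $B\geq2$.

The matrix $\det(T)G$ from Lemma~\ref{lem-matrix}(a) has integer entries of
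$n^{O(1)}\log B$ bits. Appendices~\ref{app-encode} and~\ref{app-sound} produce a
solution of $\Phi$ whose coordinates have the form $|x_j|$. Here $x_j$ is an
average of values in $\{-1,0,1\}$ over at most $n^n$ cycles of length $j$, each
weighted by a product of $j$ entries of $G$. So $x_j$ is a ratio of integers of
$n^{O(1)}\log B$ bits. Clearing denominators yields
$n^{O(1)}\log B\geq2^{\Omega(N)}$, which proves (a).

An $\epsilon$-robust function remains a Lyapunov function when its coefficients
are rounded to multiples of $1/B$, with $B=\lceil n/\epsilon\rceil+1$.
Multiplying by $B$ and applying the same bound proves (b), after decreasing
$\theta$.
\end{proof}

On these systems, the algorithm of \cite{bs22} is guaranteed to succeed only for
values of $\epsilon$ that make its time bound doubly exponential in a power of
$d$. For comparison, standard real algebraic geometry gives an exact decision in
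singly exponential time.

\begin{proposition}\label{pro-upper}
Let $S$ be the total number of inequalities describing the domains. Up to a
polynomial factor in the input size, \LFE{} can be decided in time
$(m+|Q|+S)^{O(md^2)}$. In particular, it is in P for each fixed $m$.
\end{proposition}

\begin{proof}
A sentence $\exists u\in\R^{n_1}\,\forall x\in\R^{n_2}\,(\cdots)$ involving $r$
polynomials of degree at most two can be decided in time $(2r)^{O(n_1n_2)}$ times
a polynomial in its length \cite{renegar}. Conditions (C1) and (C2) give such a
sentence with $n_1=md$, $n_2=d$ and $r=O(m^2+m|Q|+S)$. By Remark~\ref{rem-two},
the answer is negative unless $d<m$.
\end{proof}

Thus $d+1$ in Theorem~\ref{thm-main}(a) cannot be replaced by a constant unless
$\mathrm P=\ER$.

\section{Conclusions}

Prescribing the number of pieces of a polyhedral Lyapunov function makes its
existence an $\ER$-complete question, already for one stable linear system. The
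functions that do exist can need $2^{d^{\Omega(1)}}$ bits. Our reduction for
linear systems uses growing dimension and exactly $d+1$ pieces. It does not
address centrally symmetric functions, or the approximation of the least number
of pieces.

\appendices

\section{Proof of Lemma~\ref{lem-matrix}}\label{app-matrix}

(a) Suppose $Cx+\tau\one=0$. After a change of sign, $\tau\geq0$, so $Cx\leq0$.
Then (C1) gives $x=0$, and hence $\tau=0$. Thus $T$ is invertible, and $GC=CA$,
$G\one=0$. Given $j$, choose $x$ and $\tau$ with $Cx=\tau\one-e_j$. Then
$x\neq0$, and $c_i^\top x=V(x)$ for all $i\neq j$. Since $Ge_j=-CAx$, (C2) gives
$G_{ij}=-c_i^\top Ax>0$.

(b) Let $G$ be the given matrix. Its eigenvalue of largest real part is $0$. By
the Perron--Frobenius theorem, after a positive diagonal similarity we have
$G\one=0$ and $\pi^\top G=0$ for a positive vector $\pi$. The restriction of $G$
to $\pi^\perp$ is nonderogatory with characteristic polynomial
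$\chi_{A+\delta I}$, so it is similar to $A+\delta I$. Hence $\pi^\perp$ has a
basis, forming the columns of a matrix $C$, with $GC=C(A+\delta I)$.

For $x\neq0$, the vector $u=Cx$ is nonzero and orthogonal to $\pi$. It therefore
has a positive entry, which gives (C1). If $u_i$ is a largest entry, then
\[
c_i^\top Ax=\sum_{j\neq i}G_{ij}(u_j-u_i)-\delta u_i<0,
\]
which gives (C2).\qed

\section{Proof of Lemma~\ref{lem-encode}}\label{app-encode}

\emph{The inequalities.}
We build a system in positive unknowns, each of which also carries a formal sign.
Let $\nu$ be the final number of unknowns, and put
\[
\alpha=1-\frac1{4\nu},\qquad\beta=1-\frac1{2\nu},\qquad s=8\nu.
\]
Start with the $2N$ coordinates, all of sign $+$. For unknowns $u,u'$ of opposite
signs, to impose $u\prec u'$ means to add a new unknown $z$, with the sign of
$u$, and the inequalities
\[
uz<\alpha,\qquad zu'>\alpha.
\]
These imply $u<u'$. An \emph{upper copy} of $u$ is a new unknown $u'$ of the
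opposite sign with $u\prec u'$. A \emph{lower copy} is defined likewise, with
$u'\prec u$.

Rewrite each inequality \eqref{eq-orient} using new copies for every occurrence.
On the left, replace each factor by an upper copy. In each product on the right,
replace one factor by a lower copy and the other by a lower copy of a lower copy.
The two factors of a product now have equal signs on the left and opposite signs
on the right. Finally, add reference unknowns $u_+,u_-$ of signs $+,-$. For each
unknown $u$ of sign $\pm$, add the \emph{reference inequality} $uu_\mp>\beta$,
listing $u_+u_->\beta$ only once.

A positive solution of this system solves $\Phi$. Conversely, a feasible $\Phi$
has solutions with all coordinates arbitrarily close to $\sqrt\alpha$. Take each
copy very close to its original, each $z$ in $(\alpha/u',\alpha/u)$, and
$u_\pm=\sqrt\alpha$. Since $\beta<\alpha<1$, this gives a solution in
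$(0,1)^\nu$.

Let $x_j$ be the $j$th unknown multiplied by its sign. Every inequality becomes
\begin{equation}\label{eq-signed}
\sum_{\{i,j\}\in E}x_ix_j<\lambda,
\end{equation}
where either $|E|=6$ and $\lambda=0$, or $|E|=1$ and
$\lambda\in\{\alpha,-\alpha,-\beta\}$. No pair occurs in two inequalities. In any
real solution of \eqref{eq-signed}, the reference inequalities force the $x_j$ to
be nonzero and to have their formal signs, up to a global change of sign. Hence
the numbers $|x_j|$ yield a solution of $\Phi$. Inequality \eqref{eq-signed} is
equivalent to $\sum_E(1-x_ix_j)/2>\rho$, where
$\rho=(|E|-\lambda)/2\in[0,3]\cap\frac1s\mathbb Z$.

\emph{The labels.}
We first label the unknowns by linear forms. Give each six-term inequality a
parameter $\tau$, and each of its six pairs a parameter $\zeta$. Label the two
members of that pair by $\tau+\zeta$ and $\tau-\zeta$. Label every other unknown
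by a parameter $\zeta$ of its own. A pair from a six-term inequality has sum
$2\tau$. Any other sum of two labels, possibly equal, determines its summands
through the coefficients of the $\zeta$'s.

There are at most $\nu^4$ nonzero differences of such sums. Choose the parameters
one at a time in $\{0,\ldots,\nu^4\}$ so that none of these differences vanishes.
This is possible because each difference excludes at most one value of the last
parameter it involves. The labels are now distinct integers. Translate them so
that the least is $0$, and double them. Let $L$ be the largest, so that
$2(\nu-1)\leq L\leq6\nu^4$, and add $16L$ to each label.

Let $J$ be the resulting set, and index the unknowns by $J$. The pairs of any one
inequality have a common sum $k$, which is the sum of no other two labels. Let
$K$ be the set of these sums, with thresholds $\rho_k$. Then \eqref{eq-pair} is
exactly the system \eqref{eq-signed}. This proves (a).

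\emph{Rounding.}
Assume \eqref{eq-density}. Each reference inequality has threshold $1-1/(4\nu)$.
Draw independent vertices $o_+,o_-$ from the distributions indexed by $u_+,u_-$.
They are nonadjacent with probability less than $1/(4\nu)$. For $j$ of sign
$\pm$, Markov's inequality shows that the vertices not adjacent to $o_\mp$ have
$\mu_j$-mass above $1/2$ with probability less than $1/(2\nu)$. By a union bound,
we can fix $o_+,o_-$ avoiding all these events. Every $\mu_j$ then has at least
half of its mass within distance $2$ of $o_+$.

Give a vertex at distance $r\leq3$ from $o_+$ the color $(-1)^r$, and all other
vertices the color $0$. Two adjacent vertices with nonzero colors have opposite
colors. Otherwise they would be at the same distance from $o_+$ and lie on an odd
closed walk of length at most $7$. Let $x_j$ be the mean color under $\mu_j$. Let
$\phi_j$ be the $\mu_j$-mass of color $0$, and $\sigma_j$ the mass at distance
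exactly $3$, so that $\phi_j+\sigma_j\leq1/2$.

Let $\pi_{ij}$ be the probability that the colors of independent samples from
$\mu_i,\mu_j$ have product $-1$. All neighbors of a vertex of color $0$ are at
distance at least $3$ from $o_+$. Therefore
\[
p_{ij}\leq\pi_{ij}+\phi_i(\phi_j+\sigma_j)+\sigma_i\phi_j
\leq\pi_{ij}+\frac{\phi_i+(1-\phi_i)\phi_j}2=\frac{1-x_ix_j}2.
\]
Thus $x$ satisfies \eqref{eq-pair}, and the $|x_j|$ yield a solution of
$\Phi$.\qed

\section{Proof of Proposition~\ref{pro-sound}}\label{app-sound}

Let $M\in\R^{n\times n}$ have positive off-diagonal entries and satisfy
$\det(I-tM)=P(t)$. In this proof, $O(x)$ denotes a quantity of absolute value at
most $2^{n^{c_0}}x$, where $c_0$ is an absolute constant, independent of $c$,
$\Phi$ and $M$. For a power series, the notation applies to each coefficient of
degree at most $n-2$. In particular, $P_0=O(1)$. Since $w\geq2^{n^c-1}$, we can
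fix $c$ so that all the quantities $O(w^{-1/2})$ arising below are smaller than
$1/4$.

\emph{Step 1: the diagonal.}
Put $h_i=M_{ii}$. Since $P\equiv1-t\pmod{t^3}$, we have $\tr M=\tr M^2=1$. Hence
$\sum_ih_i=1$ and $\sum_ih_i^2\leq1$. Let $h_v=1-\eta$ be a largest diagonal
entry. Then $0\leq\eta<1$ and
\begin{equation}\label{eq-diag}
\sum_{i\neq v}h_i=\eta,\qquad\sum_{i\neq v}h_i^2\leq2\eta.
\end{equation}
It follows that $D(t)=\prod_i(1-h_it)=1-t+O(\eta)$. As $|h_i|\leq1$, we also have
$1/D=O(1)$. Thus $P/D=P_0+O(\eta)$.

\emph{Step 2: short cycles.}
A \emph{cycle} $\gamma$ is a simple directed cycle of length $|\gamma|\geq2$ in
the complete digraph on $[n]$. Its weight $\wt(\gamma)>0$ is the product of the
corresponding entries of $M$. A \emph{family} $\calC$ is a set of vertex-disjoint
cycles, and its weight is the product of their weights. The Leibniz formula gives
\begin{equation}\label{eq-leibniz}
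P(t)=\sum_{\calC}(-1)^{|\calC|}\prod_{\gamma\in\calC}\wt(\gamma)t^{|\gamma|}
\prod_{i\text{ not covered by }\calC}(1-h_it).
\end{equation}
Dividing by $D$, we get
\begin{equation}\label{eq-cycles}
P_0+O(\eta)=\sum_{\calC}(-1)^{|\calC|}\prod_{\gamma\in\calC}\omega_\gamma,
\qquad
\omega_\gamma=\frac{\wt(\gamma)t^{|\gamma|}}{\prod_{i\in\gamma}(1-h_it)}.
\end{equation}

Let $W_j$ be the total weight of the cycles of length $j$. For $j\leq n-2$,
Newton's identities give $\tr M^j=O(1)$. Since $M+I$ is nonnegative, we obtain
$W_j\leq\tr\bigl((M+I)^j\bigr)=O(1)$. Consider the families whose cycles all have
length at most $n-2$. Their total weight is at most
$(1+W_2+\cdots+W_{n-2})^n=O(1)$. Likewise, those containing a member of a given
set of cycles of total weight $W$ have total weight $O(W)$. We use these two
bounds throughout.

Call a cycle \emph{short} if its length is less than $g$, and \emph{long}
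otherwise. For $2\leq j<g$, the coefficient of $t^j$ in \eqref{eq-cycles} gives
$W_j=O(\eta+W_2+\cdots+W_{j-1})$. Iterating this linear bound fewer than $n$
times shows that the short cycles have total weight $O(\eta)$. Note also that a
family has at most two long cycles, because $n<3g$.

\emph{Step 3: the cycles through $v$ dominate $\eta$.}
Let $Y_k$ be the total weight of the long cycles through $v$ of length at most
$k$, and put $Y=Y_{n-g}$. Then $0<Y=O(1)$. The coefficient of $t^{n-1}$ in
\eqref{eq-leibniz} gives $W_{n-1}=w+O(1)$.

Now evaluate \eqref{eq-leibniz} at $t=1$, where $P$ vanishes. Each factor $1-h_i$
lies in $[\eta,2]$. So the odd families contribute at most $-\eta W_{n-1}$. An
even family has no cycle longer than $n-2$. The even families that miss $v$
contribute $O(\eta)$, through the factor $1-h_v$. Those with a short cycle also
contribute $O(\eta)$. Each remaining even family consists of two long cycles, one
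of which passes through $v$ and has length at most $n-g$. These contribute
$O(Y)$. Hence $\eta W_{n-1}=O(\eta+Y)$, and by the choice of $c$,
\begin{equation}\label{eq-master}
\eta=O(Y/w).
\end{equation}
In particular, $\eta=O(1/w)$.

\emph{Step 4: degrees up to $18L$.}
By \eqref{eq-diag},
\[
\prod_{i\in\gamma}(1-h_it)^{-1}=
\begin{cases}
1+O(\sqrt\eta)\,t+O(\eta)\,t^2+O(\eta)\,t^3+\cdots&\text{if }v\notin\gamma,\\
(1-t)^{-1}+O(\sqrt\eta)&\text{if }v\in\gamma.
\end{cases}
\]
In the second case, all coefficients up to degree $n-2$ lie in $[1/2,2]$. Let
$U_k$ be the total weight of the long cycles of length $k$ that avoid $v$, so
that $U_k=0$ for $k<g$. Let $\Pi_k=\sum[t^k]\omega_\gamma\omega_{\gamma'}$, the
sum being over unordered pairs of disjoint long cycles. For $g\leq k\leq34L$,
equation \eqref{eq-cycles} gives
\begin{equation}\label{eq-balance}
U_k+Z_k=\Pi_k-[t^k]P_0+O(\eta+\sqrt\eta\,U_{k-1}),
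\end{equation}
where $Z_k\in[Y_k/2,\,2Y_k]$ is the contribution of the single long cycles
through $v$.

Suppose $k\leq18L$. Then $\Pi_k=0$, and $[t^k]P_0=0$ unless $k\in J$. So
$U_k=O(\sqrt\eta)$ for odd $k$. Consequently, the error in \eqref{eq-balance} is
$O(\eta)$ for even $k$. Taking $k=18L$ first, and then the other even values, we
find
\begin{equation}\label{eq-first}
Y_{18L}=O(\eta),\qquad
U_k=\begin{cases}
s+O(\eta)&\text{if }k\in J,\\
O(\eta)&\text{if $k\leq18L$ is even and }k\notin J,\\
O(\sqrt\eta)&\text{if $k\leq18L$ is odd.}
\end{cases}
\end{equation}

\emph{Step 5: the graph.}
Let $\Gamma$ have the long cycles as vertices, two of them being adjacent when
they are disjoint. If $\gamma$ and $\gamma'$ have a common neighbor, then at most
$n-2g=5L$ vertices of $\gamma$ lie outside $\gamma'$. A closed walk
$\gamma_0,\ldots,\gamma_{2r},\gamma_0$ with $r\leq3$ would thus give
$|\gamma_0\setminus\gamma_{2r}|\leq15L<g$. This is impossible, since $\gamma_0$
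and $\gamma_{2r}$ are disjoint. So $\Gamma$ has no closed walk of odd length at
most $7$.

For $j\in J$, let $\mu_j$ give mass $\wt(\gamma)/U_j$ to each cycle $\gamma$ of
length $j$ that avoids $v$. Define $p_{ij}$ as in Lemma~\ref{lem-encode}(b). It
remains to prove \eqref{eq-density}.

\emph{Step 6: degrees in $K$.}
For $k\leq34L$, only cycles with length in $[g,18L]$ contribute to $\Pi_k$. For
these cycles, write $\omega_\gamma=\omega^0_\gamma+\omega^1_\gamma$. Here
$\omega^0_\gamma=\wt(\gamma)t^{|\gamma|}$ if $|\gamma|\in J$ and
$v\notin\gamma$, and $\omega^0_\gamma=0$ otherwise. By Step~4,
$\sum_\gamma|[t^r]\omega^1_\gamma|$ is $O(\sqrt\eta)$ for odd $r$ and $O(\eta)$
for even $r$. The series $\omega^0_\gamma$ contain only even powers. Hence
$\Pi_k=O(\sqrt\eta)$ for odd $k$, while for $k\in K$, \eqref{eq-first} gives
\[
\Pi_k=\sum_{\{i,j\}\in E_k}U_iU_jp_{ij}+O(\eta)
=s^2\sum_{\{i,j\}\in E_k}p_{ij}+O(\eta).
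\]

Fix $k\in K$. Since $[t^{k-1}]P_0=0$, equation \eqref{eq-balance} in degree $k-1$
gives $U_{k-1}=O(\sqrt\eta)$. The error in degree $k$ is therefore $O(\eta)$.
Also $Y_k\geq Y$, because $k>21L=n-g$. From \eqref{eq-balance} and
\eqref{eq-master}, we conclude that
\[
s^2\Bigl(\sum_{\{i,j\}\in E_k}p_{ij}-\rho_k\Bigr)
=U_k+Z_k+O(\eta)\geq Y\Bigl(\frac12-O(1/w)\Bigr)>0.
\]
By Lemma~\ref{lem-encode}(b), $\Phi$ is feasible.\qed

\section{Proof of Proposition~\ref{pro-complete}}\label{app-complete}

We use $n\times n$ matrices $M$ with ones on the superdiagonal and zeros above
it. These are nonderogatory. For $i\leq j$, call $M_{ji}$ the \emph{weight} of
the integer interval $[i,j]$, whose length is $j-i+1$. The loops and cycles of
$M$ correspond to these intervals, so
\begin{equation}\label{eq-intervals}
\det(I-tM)=\sum_{\mathcal I}\ \prod_{[i,j]\in\mathcal I}
\bigl(-M_{ji}t^{j-i+1}\bigr),
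\end{equation}
where $\mathcal I$ runs over the families of disjoint intervals. The coefficient
of $t^k$ is minus the sum of the weights of length $k$, plus a polynomial in the
weights of smaller length. This has the following consequence.
\begin{itemize}
\item[(T)] Select one interval of each length $1,\ldots,n$, and fix all other
weights. There is a unique choice of the selected weights that produces any given
characteristic polynomial. It depends polynomially on the coefficients of that
polynomial and on the fixed weights.
\end{itemize}

\emph{Step 1: the matrix.}
Take $x$ from Lemma~\ref{lem-encode}(a). Replacing it by $-x$ if necessary,
assume $x_g\leq0$. Put $\ell=3L$, and let $\kappa\geq0$ be a small parameter. In
this proof, $O(\cdot)$ refers to $\kappa\to0$ with all other data fixed, and it
applies coefficientwise to series. Assign the following weights, all others being
zero:
\[
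\begin{array}{lll}
\text{interval}&\text{weight}&\\ \hline
{[1,1]}&h=1-2\kappa^2&\\
{[\ell-j+1,\ell]}&\psi_j&(1\leq j\leq\ell)\\
{[\ell+1,\ell+j]}&a_j=s(1+x_j)/2&(j\in J)\\
{[1,n-g]}&y=\kappa^{3/2}&\\
{[n-j+1,n]}&b_j&(1\leq j\leq n).
\end{array}
\]
Write $\psi=\sum_j\psi_jt^j$, and define $a$ and $b$ likewise. Let $\Theta$ be
the truncation to degree $\ell$ of $(1-t)/(1+\kappa t)+\kappa^2t^\ell$. Define
$\psi$ by $(1-ht)(1-\psi)\equiv\Theta\pmod{t^{\ell+1}}$. Then
\[
\psi=\kappa t+2\kappa^2(t+t^2+\cdots+t^\ell)-\kappa^2t^2-\kappa^2t^\ell
+O(\kappa^3),
\]
so all $\psi_j$ are positive for small $\kappa>0$. Define $b$ by (T) so that
$\det(I-tM)=P(t)$. It is continuous in $\kappa\geq0$.

The families contained in $[1,\ell]$ contribute exactly $\Theta$ to
\eqref{eq-intervals}. The interval carrying $b_j$ meets $[1,\ell]$ iff $j>34L$,
and it meets the interval carrying $a_i$ iff $i+j>34L$. The interval $[1,n-g]$
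meets all listed intervals except those carrying $b_1,\ldots,b_g$. Hence
\begin{equation}\label{eq-factor}
P\equiv\Theta\,(1-a)(1-b)-yt^{21L}\Bigl(1-\sum_{j\leq g}b_jt^j\Bigr)
\pmod{t^{34L+1}}.
\end{equation}

\emph{Step 2: the case $\kappa=0$.}
Denote the value of $b$ at $\kappa=0$ by $b^0$. Here $h=1$, $\psi=0$ and $y=0$,
so \eqref{eq-intervals} reads
\[
P=(1-t)\Bigl(1-a-\sum_{j<n}b^0_jt^j+\sum_{i+j\leq34L}a_ib^0_jt^{i+j}\Bigr)
-b^0_nt^n.
\]
Setting $t=1$ gives $b^0_n=0$, so the large bracket equals $P_0$. Comparing
coefficients in increasing order, we get $b^0_j=s(1-x_j)/2$ for $j\in J$, and
$b^0_j=0$ for all other $j\leq18L$. Only these $b^0_j$ occur in the double sum,
which is thus nonnegative and contains only even powers. For the remaining
coefficients, we find $b^0_k\geq1$ for $k\in F$, $b^0_k=0$ for $k\in K-1$,
$b^0_{n-1}=w$, and
\[
b^0_k=s^2\Bigl(\sum_{\{i,j\}\in E_k}\frac{1-x_ix_j}2-\rho_k\Bigr)>0
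\qquad\text{for }k\in K.
\]

\emph{Step 3: small $\kappa>0$.}
We claim that $b_k=0$ for $2\leq k<\ell$, and $b_k>0$ for $\ell\leq k\leq n$. For
$k\in K\cup F\cup\{n-1\}$, this follows by continuity. For the other indices,
note that $\Theta=(1-t)/(1+\kappa t)+t^\ell(\kappa^2+O(\kappa^3))$. Therefore
\[
\frac{1-t}\Theta=1+\kappa t-t^\ell\Bigl(\frac{\kappa^2}{1-t}+O(\kappa^3)\Bigr).
\]
Comparing \eqref{eq-factor} with its value at $\kappa=0$ gives
\[
1-b\equiv(1-b^0)\,\frac{1-t}\Theta+t^{21L}O(\kappa^{3/2})\pmod{t^{34L+1}}.
\]
The series $t^\ell b^0$ starts in degree $19L$. Hence $b_1=-\kappa$, $b_k=0$ for
$2\leq k<\ell$, and
\begin{align*}
b_k&=b^0_k+\kappa b^0_{k-1}+\kappa^2+O(\kappa^3)>0&&\text{for }\ell\leq k\leq18L,\\
b_k&=\kappa b^0_{k-1}+O(\kappa^{3/2})>0&&\text{for }k\in K-1.
\end{align*}
In the second line, $k-1\in K\cup F$, so $b^0_{k-1}>0$.

For $b_n$, evaluate \eqref{eq-intervals} at $t=1$. The families containing none
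of $[1,\ell]$, $[1,n-g]$, $[1,n]$ come in pairs, with and without $[1,1]$. Their
sum has the factor $1-h$, so it is $O(\kappa^2)$. The families containing
$[1,\ell]$ contribute $O(\psi_\ell)=O(\kappa^2)$. Since $P(1)=0$, we obtain
\[
b_n=\kappa^{3/2}\Bigl(\sum_{j\leq g}b_j-1\Bigr)+O(\kappa^2).
\]
The sum tends to $b^0_g\geq s/2\geq2$, so $b_n>0$. This proves the claim.

\emph{Step 4: nearby polynomials.}
Fix such a $\kappa$. The only negative weight is $b_1$, which is a diagonal
entry, so $M$ is Metzler. Apply (T) to the intervals carrying
$\psi_1,\ldots,\psi_{\ell-1},b_\ell,\ldots,b_n$. These weights are positive, and
they stay positive when $p$ is replaced by a close enough polynomial. The
resulting matrix is Metzler and nonderogatory. It is irreducible because
$b_n>0$.\qed

\section{Proof of Theorem~\ref{thm-main}(b)}\label{app-two}

We again reduce from an orientation system $\Phi$, whose coordinates may be taken
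positive. Introduce a positive unknown $Z_0$. Replace each product $XX'$ in
\eqref{eq-orient} by a new positive unknown $Z$, subject to $XX'<ZZ_0$ if the
product is on the left, and to $ZZ_0<XX'$ if it is on the right. The new system
is feasible iff $\Phi$ is. Rename its unknowns $Z_0,\ldots,Z_r$. It consists of
linear inequalities $\sum_a\lambda_aZ_a>0$, including $Z_a>0$ for all $a$, and of
product inequalities
\begin{equation}\label{eq-product}
Z_{a_1}Z_{a_2}<Z_{b_1}Z_{b_2}.
\end{equation}

The state space has basis vectors $e_0,\ldots,e_r$, and six more basis vectors
$u_1,u_2,v_1,v_2,v_1',v_2'$ for each product inequality. Let
$\langle u\mapsto v\rangle$ denote a mode whose domain is the ray through $u$ and
whose matrix sends $u$ to $v$. Define $\langle u\mapsto v,\ u'\mapsto v'\rangle$
likewise, on the cone generated by independent vectors $u,u'$. Such modes can be
written down in polynomial time. We look for $V(x)=\max\{c_1^\top x,c_2^\top x\}$,
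and we put $\Delta=c_1-c_2$ and $Z_a=\Delta^\top e_a$.

First include the modes $\langle e_0\mapsto-e_0\rangle$ and
$\langle-e_0\mapsto e_0\rangle$. Their conditions hold iff $c_1^\top e_0$ and
$c_2^\top e_0$ are nonzero and of opposite signs. Number the pieces so that
$c_1^\top e_0>0>c_2^\top e_0$. Then:
\begin{itemize}
\item a mode $\langle e_0\mapsto v\rangle$ imposes exactly $c_1^\top v<0$;
\item a mode $\langle u\mapsto-e_0\rangle$ imposes exactly $\Delta^\top u>0$ and
$c_1^\top u>0$, because $c_2$ would violate (C2) if it were active at $u$.
\end{itemize}
For each linear inequality, include
$\langle\sum_a\lambda_ae_a\mapsto-e_0\rangle$. For each inequality
\eqref{eq-product} and $i=1,2$, include
\[
\langle u_i-e_{a_i}\mapsto-e_0\rangle,\qquad
\langle u_i\mapsto v_i,\ -e_{b_i}\mapsto v_i'\rangle,\qquad
\langle e_0\mapsto-v_i'-v_{3-i}\rangle.
\]

Suppose that $V$ is a solution. Then the linear inequalities hold. For a product
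inequality, put $\alpha_i=\Delta^\top u_i$ and $\phi_i=-c_1^\top v_i$. The first
mode gives $\alpha_i>Z_{a_i}>0$. In the second mode, $c_1$ is active at $u_i$ and
at $x_i^*=Z_{b_i}u_i-\alpha_ie_{b_i}$, where $\Delta^\top x_i^*=0$. Hence
$\phi_i>0$ and $\alpha_ic_1^\top v_i'<Z_{b_i}\phi_i$. The third mode gives
$c_1^\top v_i'>\phi_{3-i}$. Together these yield
\begin{equation}\label{eq-ratio}
Z_{a_i}\phi_{3-i}<Z_{b_i}\phi_i\qquad(i=1,2).
\end{equation}
Multiplying the two inequalities gives \eqref{eq-product}.

Conversely, let $Z$ be a solution, and set $c_1^\top e_a=-c_2^\top e_a=Z_a/2$.
This satisfies the two initial modes and the modes of the linear inequalities.
For each product inequality, choose $\phi_1,\phi_2>0$ satisfying
\eqref{eq-ratio}, which is possible by \eqref{eq-product}. For small $\tau>0$,
set
\[
c_1^\top u_i=1+Z_{a_i}+\tau,\quad c_1^\top v_i=-\phi_i,\quad
c_1^\top v_i'=\phi_{3-i}+\tau,\quad
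c_2^\top u_i=1,\quad c_2^\top v_i=c_2^\top v_i'=-1.
\]
The conditions of the first and third modes hold by substitution. At all nonzero
points of the second domain, $c_2$ is positive and has negative derivative. The
piece $c_1$ is active there on the cone generated by $u_i$ and $x_i^*$. Its
derivatives at these two generators are $-\phi_i$ and
$(Z_{a_i}+\tau)(\phi_{3-i}+\tau)-Z_{b_i}\phi_i$, and both are negative for small
$\tau$. Thus $V$ is a solution.\qed

\begin{thebibliography}{99}

\bibitem{molchanov}
A.~P. Molchanov and Ye.~S. Pyatnitskiy, ``Criteria of asymptotic stability of
differential and difference inclusions encountered in control theory,''
\emph{Systems \& Control Letters}, vol.~13, pp.~59--64, 1989.

\bibitem{blanchini}
F.~Blanchini and S.~Miani, \emph{Set-Theoretic Methods in Control}, 2nd~ed.
Birkh\"auser, 2015.

\bibitem{bs22}
G.~O. Berger and S.~Sankaranarayanan, ``Learning fixed-complexity polyhedral
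Lyapunov functions from counterexamples,'' in \emph{IEEE Conference on Decision
and Control}, 2022, arXiv:2204.06693.

\bibitem{bobyleva}
O.~N. Bobyleva and E.~S. Pyatnitskii, ``Piecewise linear Lyapunov functions and
the localization of spectrum of stable matrices,'' \emph{Automation and Remote
Control}, vol.~62, no.~9, pp.~1417--1427, 2001.

\bibitem{ahmadi}
A.~A. Ahmadi and R.~M. Jungers, ``Lower bounds on complexity of Lyapunov
functions for switched linear systems,'' \emph{Nonlinear Analysis: Hybrid
Systems}, vol.~21, 2016, arXiv:1504.03761.

\bibitem{kousoulidis}
D.~Kousoulidis and F.~Forni, ``Polyhedral Lyapunov functions with fixed
complexity,'' in \emph{IEEE Conference on Decision and Control}, 2021,
pp.~3293--3298.

\bibitem{bs23}
G.~O. Berger and S.~Sankaranarayanan, ``Counterexample-guided computation of
polyhedral Lyapunov functions for piecewise linear systems,''
\emph{Automatica}, vol.~155, 111165, 2023.

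\bibitem{borobia}
A.~Borobia and R.~Canogar, ``The real nonnegative inverse eigenvalue problem is
NP-hard,'' \emph{Linear Algebra and its Applications}, vol.~522, 2017,
arXiv:1608.00931.

\bibitem{torremayo}
J.~Torre-Mayo, M.~R. Abril-Raymundo, E.~Alarcia-Est\'evez, C.~Mariju\'an, and
M.~Pisonero, ``The nonnegative inverse eigenvalue problem from the coefficients
of the characteristic polynomial. EBL digraphs,'' \emph{Linear Algebra and its
Applications}, vol.~426, pp.~729--773, 2007.

\bibitem{liu}
Z.~Liu, ``The complexity of minimal positive realization,'' 2026,
arXiv:2610.27962.

\bibitem{matousek}
J.~Matou\v{s}ek, ``Intersection graphs of segments and $\exists\mathbb R$,''
2014, arXiv:1406.2636.

\bibitem{mnev}
N.~E. Mn\"ev, ``The universality theorems on the classification problem of
configuration varieties and convex polytopes varieties,'' in \emph{Topology and
Geometry: Rohlin Seminar}, Lecture Notes in Mathematics, vol.~1346. Springer,
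1988, pp.~527--543.

\bibitem{shor}
P.~W. Shor, ``Stretchability of pseudolines is NP-hard,'' in \emph{Applied
Geometry and Discrete Mathematics: The Victor Klee Festschrift}. AMS, 1991,
pp.~531--554.

\bibitem{gps}
J.~E. Goodman, R.~Pollack, and B.~Sturmfels, ``Coordinate representation of order
types requires exponential storage,'' in \emph{ACM Symposium on Theory of
Computing}, 1989, pp.~405--410.

\bibitem{renegar}
J.~Renegar, ``On the computational complexity and geometry of the first-order
theory of the reals. Part I,'' \emph{Journal of Symbolic Computation}, vol.~13,
pp.~255--299, 1992.

\end{thebibliography}

\end{document}
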